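# Distributed Observers with a Common Laplacian for Discrete-Time LTI Systems: A Hamiltonicity Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jordan-form distributed observers of Fattore, Valcher, Gao and Yang use one coupling gain for each unstable Jordan miniblock, but a single Laplacian for all of them. This paper studies how far their solvability conditions can be relaxed by optimizing the nonnegative edge weights of a strongly connected network of $N$ agents. Arbitrarily unstable real eigenvalues can be accommodated if and only if some directed cycle contains, for each unstable miniblock, an agent that observes it completely.

Suppose, in particular, that every agent is the only complete observer of some miniblock whose eigenvalue has modulus at least $\lambda>1$. Then a Hamiltonian network admits every $\lambda$, whereas any other network requires $\lambda\le 1+O(\ln N/N)$, for all weights and all positive scalar gains, even agent-dependent ones. This order is attained. If the consensus step is a convex combination, the bound sharpens to $\lambda^c<N/(N-c)$, where $c$ is the length of a longest cycle. We also give bounds when only some agents are sole observers. They imply that weight design for these observers is NP-hard for every fixed diagonal second-order plant whose eigenvalues both have modulus greater than one.

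*Key words:* distributed observers, Jordan form, grounded Laplacian, Hamiltonian cycles, loop-erased walks.

---

In distributed state estimation, each agent of a network measures part of the state of a plant and recovers the rest from its neighbors. In discrete time the coupling cannot be made arbitrarily strong, so consensus may be too slow for an unstable plant. The largest instability that a network can handle is therefore a basic figure of merit of an observer architecture.

Khan & Jadbabaie (2011) introduced such a figure, the network tracking capacity, through a two-norm sufficient condition for stability. Other architectures remove the limitation by using more design freedom. Park & Martins (2017) attach dynamic compensators to the observers, and Mitra & Sundaram (2018) use different edge weights for different parts of the state. Zhao et al. (2026) design matrix-valued weights numerically and discuss the trade-off among sensing, connectivity and communication.

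Gao & Yang (2025) keep one Laplacian and one scalar coupling gain, and exploit the Jordan form of the plant. Fattore et al. (2026) weaken the resulting conditions by assigning a gain to each Jordan miniblock. They propose two observers and characterize their existence through principal submatrices of the Laplacian, taking the edge weights as given.

It is natural to ask how much more could be gained by choosing the weights as well. For symmetric weights, known estimates on grounded Laplacians show that large networks with few observing agents are slow (Pirani & Sundaram, 2014; Tegling et al., 2019). Those estimates fail for nonsymmetric weights. Directed trees with equal in-degrees are optimal for synchronization (Nishikawa & Motter, 2006), and such a tree serves a single miniblock perfectly. The difficulty is that the same weights must serve all the miniblocks, which are observed at different places.

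We show that the answer is governed by the directed cycles of the network. If one cycle contains a complete observer of every unstable miniblock, suitable weights remove all restrictions on the eigenvalues. This construction is elementary, and the main results concern its converse. When each agent is the sole complete observer of a miniblock with eigenvalue of modulus at least $\lambda$, the lack of a Hamiltonian cycle forces $\lambda\le1+O(\ln N/N)$, however dense the network is. Thus one missing edge can bring the admissible instability from infinity to almost one. The bounds hold for nonnegative weights and positive scalar gains. Their order is optimal, and for convex combinations we also find the optimal leading constant.

The closest mathematical results concern Markov chains. Hamiltonian cycles minimize mean hitting times among doubly stochastic chains (Litvak & Ejov, 2009; Borkar & Miclo, 2016), and longest cycles maximize a determinant associated with the chain (Ejov et al., 2008). The term *Hamiltonicity gap* is due to Borkar et al. (2009), who study a different functional. Our quantity is the spectral radius that remains after a node is deleted. We use the classical cycle expansion of the determinant and Lawler's formula for loop-erased walks (Lawler & Limic, 2010, Chapter 9).

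Section 1 states the problem, and Section 2 reduces it to one about a stochastic matrix. Section 3 treats arbitrary sensor placements. Sections 4 and 5 give the two quantitative bounds. Comparisons, an example and conclusions follow in Sections 6–8. Three technical lemmas are proved in the Appendix.

**Notation.** We write $[1,N]\doteq\{1,\dots,N\}$ and denote the spectral radius by $\rho(\cdot)$. Vector inequalities are entrywise. The matrix $Q_{-S}$ is obtained from $Q$ by deleting the rows and columns indexed by $S$, and $Q_{-v}\doteq Q_{-\{v\}}$. For $b\in\mathbb R^N$ we set $e^{b}\doteq\operatorname{diag}\{e^{b_i}\}$.

A *walk* of length $T$ is a sequence of nodes $\omega=(i_0,\dots,i_T)$, and it is *closed* if $i_T=i_0$. We set
$$Q(\omega)\doteq\prod_{t=0}^{T-1}[Q]_{i_t,i_{t+1}},\qquad b(\omega)\doteq\sum_{t=0}^{T-1}b_{i_t},$$
and call $Q(\omega)$ the *weight* of $\omega$. A *cycle* is a closed walk with $T\ge2$ and $i_0,\dots,i_{T-1}$ distinct, taken up to rotation. Its symbol also denotes its set of nodes. Walks and cycles *of a digraph* must follow its edges. A digraph is *Hamiltonian* if one of its cycles contains all nodes.

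We use the following standard facts (Berman & Plemmons, 1994).

- **(F1)** The spectral radius of a nonnegative matrix $Q$ does not increase when entries are decreased toward zero or a principal submatrix is taken. In particular, $[Q^t]_{i,i}\le\rho(Q)^t$.
- **(F2)** If $Q\ge0$, $\varphi>0$ and $Q\varphi<r\varphi$, then $\rho(Q)<r$.
- **(F3)** If $M$ has nonnegative off-diagonal entries and $\rho(M)<r$, then $M\varphi<r\varphi$ for some $\varphi>0$.

## 1 Problem set-up

Consider the plant and the measurements
$$x(t+1)=Ax(t),\qquad y_i(t)=C_ix(t),\quad i\in\mathcal V\doteq[1,N],$$
with $N\ge2$. A known input would not affect the estimation errors and is omitted. As in Fattore et al. (2026), $A$ is in Jordan form with real eigenvalues.

We number the unstable miniblocks by $h\in[1,H]$. Miniblock $A^h$ has eigenvalue $\lambda_h$ with $|\lambda_h|\ge1$, and $C_i^h$ consists of the corresponding columns of $C_i$. The *observing set* $\mathcal V^h$ consists of the agents $i$ for which $(A^h,C_i^h)$ is observable. It is the set $\mathcal V_3^{\ell,h_\ell}$ of Fattore et al. (2026), whose two hypotheses we retain.

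**Assumption 1.** The pair $(A,\operatorname{col}\{C_i\})$ is detectable. For each agent $i$ and each unstable eigenvalue, the first nonzero columns of the nonzero blocks $C_i^h$ associated with that eigenvalue are linearly independent.

In particular, every $\mathcal V^h$ is nonempty. Miniblocks with $\mathcal V^h=\mathcal V$ need no communication and are left out of the numbering.

**Assumption 2.** The *topology* $(\mathcal V,\mathcal E)$ is a strongly connected digraph without self-loops.

The designer chooses a nonnegative matrix $\mathcal A$ such that $[\mathcal A]_{i,j}>0$ only if $(j,i)\in\mathcal E$. We set $d_i\doteq\sum_j[\mathcal A]_{i,j}$, $\mathcal D\doteq\operatorname{diag}\{d_i\}$ and $\mathcal L\doteq\mathcal D-\mathcal A$.

Agents in $\mathcal V^h$ estimate the substate $x^h$ by a local Luenberger observer. In the second strategy of Fattore et al. (2026), every other agent runs
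$$\hat x_i^h(t+1)=A^h\Big(\hat x_i^h(t)+k_i^h\sum_j[\mathcal A]_{i,j}\big(\hat x_j^h(t)-\hat x_i^h(t)\big)\Big).\tag{1}$$
In the first strategy, an agent uses consensus only for the entries of $x^h$ that it cannot observe.

We allow arbitrary gains $k_i^h>0$ and distinguish two subclasses.

- The gains are *common* if $k_i^h=k^h$ for all $i$. This is the class of Fattore et al. (2026).
- The gains are *convex* if $k_i^hd_i\le1$ for all $h$ and $i\notin\mathcal V^h$. The bracket in (1) is then a convex combination of estimates.

Let $K^h\doteq\operatorname{diag}\{k_i^h\}_{i\notin\mathcal V^h}$ and $M^h\doteq I-K^h\mathcal L_{-\mathcal V^h}$. A choice of weights and gains is a *feasible design* if
$$\rho(M^h)<1/|\lambda_h|,\qquad h\in[1,H].\tag{2}$$

By Theorems 2 and 3 and Remark 2 of Fattore et al. (2026), condition (2) is necessary and sufficient for the second strategy to converge. The first strategy converges if and only if the same inequality holds for $M^h$ and for certain principal submatrices of $M^h$. Those results are stated for common gains. They extend to agent-dependent gains by rescaling the rows of $\mathcal A$, one miniblock at a time.

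Hence every necessary condition for (2) applies to both strategies. Conversely, convex gains give $M^h\ge0$, so by (F1) a feasible convex design works for both.

**Remark 1.** Positivity is no restriction for common gains: if $k^h\le0$, all diagonal entries of $M^h$ are at least one, and its trace contradicts (2). Allowing zero weights on some edges is also immaterial, because (2) persists under small perturbations of $\mathcal A$.

| Symbol | Meaning |
|---|---|
| $\mathcal V^h$ | Agents that completely observe miniblock $h$ |
| $\xi_i^h$ | Effective gain $k_i^hd_i$ |
| $\delta,\ \theta$ | $1-1/\lambda$ and $(\lambda-1)/(\lambda+1)$ |
| $\mathcal R,\ g$ | A set of sole observers (Assumption 3) and its size |
| $c$ | Largest number of agents of $\mathcal R$ on one cycle |
| $\ell$ | Least length of a closed walk through all of $\mathcal R$ |
| $s$ | Least number of distinct agents on such a walk |

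*Table 1. Main symbols. The cycles and walks are those of the topology.*

## 2 Preliminary normalization of the weights

A cycle of the topology is called *transversal* if it meets every $\mathcal V^h$. In this section we suppose that no transversal cycle exists and that a feasible design is given. Fix $h$ and a number $\lambda\in[1,|\lambda_h|]$, and let $\delta$ and $\xi_i^h$ be as in Table 1.

**Step 1: A positive test vector.** The off-diagonal entries of $M^h$ are nonnegative. By (2) and (F3), there is $\varphi^h>0$ with $M^h\varphi^h<\varphi^h/\lambda$, that is,
$$k_i^h\sum_{j\notin\mathcal V^h}[\mathcal A]_{i,j}\varphi_j^h<(\xi_i^h-\delta)\varphi_i^h,\qquad i\notin\mathcal V^h.\tag{3}$$
In particular, $d_i>0$ for $i\notin\mathcal V^h$.

**Step 2: One stochastic matrix for all miniblocks.** By Assumption 2, every agent lies on a cycle, and this cycle misses some observing set. Step 1 therefore gives $d_i>0$ for all $i$. The matrix
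$$P\doteq\mathcal D^{-1}\mathcal A$$
is stochastic, has zero diagonal and does not depend on $h$.

A walk with $P(\omega)>0$ is a reversed walk of the topology. Reversal changes neither its length nor its set of nodes, so we will not mention it again.

**Proposition 1.** *Suppose that no transversal cycle exists. Then every feasible design satisfies, for each $h$ and each $\lambda\in[1,|\lambda_h|]$,*
$$[P_{-\mathcal V^h}\varphi^h]_i<\big(1-\delta/\xi_i^h\big)\varphi_i^h\le e^{-\delta/\xi_i^h}\varphi_i^h,\qquad i\notin\mathcal V^h,\tag{4}$$
$$\sum_{i\notin\mathcal V^h}\xi_i^h<N\Big(1+\frac1\lambda\Big),\qquad \max_{i\notin\mathcal V^h}\xi_i^h<1+\frac{\sqrt N}{\lambda}.\tag{5}$$
*If the gains are convex, then $P_{-\mathcal V^h}\varphi^h<\varphi^h/\lambda$, and hence $\rho(P_{-\mathcal V^h})<1/\lambda$.*

*Proof.* Dividing (3) by $\xi_i^h$ gives (4). The last claim follows from (4), the inequality $\xi_i^h\le1$ and (F2).

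The diagonal entries of $M^h$ are $1-\xi_i^h$, and (2) gives $\operatorname{tr}M^h>-N/\lambda$. This is the first inequality in (5). Since the off-diagonal entries are nonnegative, $(1-\xi_i^h)^2\le\operatorname{tr}\big((M^h)^2\big)<N/\lambda^2$. This gives the second. ∎

## 3 Arbitrary observing sets

We first determine when weight design removes every restriction on the eigenvalues.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*i) If a transversal cycle exists, there are weights in $\{0,1\}$ with all $d_i=1$ for which unit gains make every $M^h$ nilpotent. This design is feasible for all values of the $\lambda_h$.*

*ii) If no transversal cycle exists, a feasible design can exist only if*
$$\sum_{h=1}^H\frac1{|\lambda_h|}>\frac1{1+\sqrt N}.$$
*For convex gains, the right-hand side can be replaced by $1$.*

*Proof.* i) Each agent on the cycle gives weight one to its predecessor on the cycle. Each other agent gives weight one to its predecessor on a shortest path from the cycle. The weighted graph has no other cycle, so it becomes acyclic when $\mathcal V^h$ is deleted. Hence $M^h=\mathcal A_{-\mathcal V^h}$ is nilpotent.

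ii) Apply Proposition 1 with $\lambda=|\lambda_h|$. It gives $P_{-\mathcal V^h}\varphi^h<r_h\varphi^h$, where $r_h=1/|\lambda_h|$ for convex gains, and in general
$$r_h=1-\frac{1-1/|\lambda_h|}{1+\sqrt N/|\lambda_h|}=\frac{1+\sqrt N}{|\lambda_h|+\sqrt N}<\frac{1+\sqrt N}{|\lambda_h|}.$$

Let $\pi$ be a stationary distribution of $P$. The numbers $\pi_i[P]_{i,j}$ form a circulation of total mass one. Hence there are $f_C>0$, indexed by some cycles with $P(C)>0$, such that
$$\pi_i[P]_{i,j}=\sum_{C\text{ using }(i,j)}f_C,\qquad \sum_Cf_C|C|=1.$$
Assign each of these cycles to one index $h$ with $C\cap\mathcal V^h=\emptyset$, and let $\mathcal C_h$ be the family assigned to $h$.

The ratios $\varphi_j^h/\varphi_i^h$ along a cycle $C\in\mathcal C_h$ have product one, so their sum is at least $|C|$. Therefore
$$\sum_{C\in\mathcal C_h}f_C|C|\le\sum_{i,j\notin\mathcal V^h}\pi_i[P]_{i,j}\frac{\varphi_j^h}{\varphi_i^h}<r_h .$$
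Summing over $h$ gives $\sum_hr_h>1$. ∎

Theorem 2 shows that, without a transversal cycle, the eigenvalues cannot all be large. Much more is true when some miniblocks have only one complete observer. The next two sections use the following hypothesis.

**Assumption 3.** There are a number $\lambda>1$ and a set $\mathcal R$ of $g\ge2$ agents such that:

a) for each $v\in\mathcal R$, some miniblock $h(v)$ has $\mathcal V^{h(v)}=\{v\}$ and $|\lambda_{h(v)}|\ge\lambda$;

b) no cycle of the topology contains all of $\mathcal R$.

Other agents may observe miniblock $h(v)$ partially. Assumption 3 excludes a transversal cycle, so Proposition 1 applies. Writing $\xi^v\doteq\xi^{h(v)}$, we obtain from (4), (5) and (F2), for every $v\in\mathcal R$,
$$\rho\big((e^aP)_{-v}\big)<1\quad\text{whenever } a_i\le\delta/\xi_i^v\text{ for all }i\ne v,\tag{6}$$
$$\sum_{i\ne v}\xi_i^v/\delta<N/\theta.\tag{7}$$

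## 4 First bound

Consider the Markov chain with transition matrix $P$, started at $u\in\mathcal R$. Its *tour* is its trajectory up to the first time at which it is at $u$ and has visited all of $\mathcal R$. By (6) with $a=0$, the chain reaches each $v\in\mathcal R$ from every state in finite expected time. So the tour has finite expected length.

Let $\mathcal T$ be the largest of these expected lengths over $u\in\mathcal R$. With the notation of Table 1,
$$\mathcal T\ge\ell\ge s\ge g.$$

Feasibility makes it unlikely that the chain avoids an agent of $\mathcal R$ for long. This alone does not limit the length of a tour, as a long directed ring shows. Under Assumption 3, however, erasing the loops of a return trip to $u$ always leaves a cycle that misses an agent of $\mathcal R$. Lemma A.2 turns this observation into an exponential moment bound for the tour, which yields the following result.

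**Theorem 3.** *Let Assumptions 1–3 hold, and consider a feasible design.*

*i) If the gains are convex, then*
$$\ln\lambda\le\frac{1+2\ln(g\mathcal T)}{\mathcal T}\le\frac{1+2\ln(g\ell)}{\ell}.\tag{8}$$

*ii) For arbitrary positive gains,*
$$\frac{\lambda-1}{\lambda+1}\le\frac{36N\ln s}{s^2}.\tag{9}$$

*Proof.* Choose $u\in\mathcal R$ attaining $\mathcal T$, and let $T$ be the length of the tour from $u$. Lemma A.2 covers the possible tours by $(g-1)^2$ sets $\Omega_{v,w}$.

i) Take $\varepsilon=1/\mathcal T$ and $b_i=\ln\lambda-\varepsilon$ for all $i$. By Proposition 1, $\rho((e^bP)_{-z})<e^{-\varepsilon}$ for every $z\in\mathcal R$. Jensen's inequality and Lemma A.2 give
$$e^{\mathcal T\ln\lambda-1}\le\mathbb E\,e^{(\ln\lambda-\varepsilon)T}\le(g-1)^2(1+\mathcal T)^2\le g^2\mathcal T^2 .$$
This is the first inequality in (8). The second holds because $(1+2\ln(gt))/t$ decreases for $t\ge2$.

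ii) Set $\varepsilon\doteq\theta/(6N)$. Fix $v,w\in\mathcal R\setminus\{u\}$ and define
$$a_i\doteq\min\big\{\delta/\xi_i^z:\ z\in\{u,v,w\},\ z\ne i\big\},\qquad b_i\doteq a_i-\varepsilon .$$
By (6), $\rho((e^bP)_{-z})<e^{-\varepsilon}$ for $z\in\{u,v,w\}$. By (7), $\sum_i1/a_i<3N/\theta=1/(2\varepsilon)$. In particular $a_i>2\varepsilon$, so $b_i>a_i/2>0$.

A tour $\omega$ of positive probability visits a set $S$ of at least $s$ agents. By the Cauchy–Schwarz inequality,
$$b(\omega)\ge\frac12\sum_{i\in S}a_i\ge\frac{|S|^2}{2\sum_{i\in S}1/a_i}\ge s^2\varepsilon .$$
By Lemma A.2, the probability of $\Omega_{v,w}$ is thus at most $e^{-s^2\varepsilon}(1+1/\varepsilon)^2$. Summing over $v$ and $w$ gives
$$e^{s^2\varepsilon}\le(g-1)^2(1+1/\varepsilon)^2 .$$
If $s^2\varepsilon\ge1$, the right-hand side is at most $(s-1)^2(1+s^2)^2\le s^6$, so $s^2\varepsilon\le6\ln s$. If $s^2\varepsilon<1$, the same inequality holds because $s\ge2$. This is (9). ∎

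**Remark 2.** For $\mathcal R=\mathcal V$, the first bound in (8) is accurate up to a logarithm for *every* irreducible $P$. Let $\psi_i\le\mathcal T$ be the expected time to reach $v$ from $i$. Then
$$P_{-v}\psi=\psi-\mathbf 1\le(1-1/\mathcal T)\psi<e^{-1/\mathcal T}\psi .$$
By (F1) and (F2), the gains $k_i^h=1/d_i$ are therefore feasible whenever $\ln\rho(A)\le1/\mathcal T$. On the other hand, (8) excludes all convex gains when $\ln\lambda>(1+4\ln\mathcal T)/\mathcal T$.

Theorem 3 is informative even for $g=2$, and this has a computational consequence.

**Corollary 4.** *Fix real $\lambda_1,\lambda_2$ of modulus greater than one, and let $A=\operatorname{diag}\{\lambda_1,\lambda_2\}$. The input is a strongly connected topology with two distinct agents $v,w$, where $C_v=[1\ 0]$, $C_w=[0\ 1]$ and all other $C_i$ vanish. Deciding whether a feasible design exists is NP-hard. This holds for common gains, for convex gains and for arbitrary positive gains.*

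*Proof.* Deciding whether a digraph has a cycle through two prescribed nodes $v,w$ is NP-complete (Fortune et al., 1980). By passing to the strong component of $v$, we may assume that the digraph is strongly connected. (If $w$ lies outside that component, the answer is negative.)

Let the digraph have $m$ nodes, and put $\lambda=\min\{|\lambda_1|,|\lambda_2|\}$. Replace every edge by a directed path of $q\doteq\lceil(36m^2/\theta)^2\rceil$ edges. The new topology is strongly connected and has $N\le m^2q$ agents, which is polynomial in $m$. It has a cycle through $v$ and $w$ if and only if the original digraph does.

If such a cycle exists, Theorem 2 gives a feasible design whose gains are both common and convex. Otherwise Assumption 3 holds with $\mathcal R=\{v,w\}$ and $s\ge q$. Since $\ln t/t^2$ decreases for $t\ge2$, a feasible design would imply, by (9),
$$\theta\le\frac{36m^2\ln q}{q}<\frac{36m^2}{\sqrt q}\le\theta ,$$
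which is impossible. ∎

## 5 Second bound

For $\mathcal R=\mathcal V$, Theorem 3 already gives $\lambda\le1+O(\ln N/N)$. We now obtain the optimal leading constant for convex gains, together with the dependence on the longest cycle. The idea is to differentiate $\det(I-e^{ta}P)$ with respect to $t$ and expand the derivative in two ways, by nodes and by cycles. This is done in Lemma A.3.

Under Assumptions 2 and 3 we have $1\le c\le g-1$. Define
$$\Psi\doteq\frac1c\ln\frac g{g-c}.$$
This quantity increases with $c$, so $\Psi\le\ln g/(g-1)$.

**Theorem 5.** *Let Assumptions 1–3 hold, and consider a feasible design.*

*i) If the gains are convex, then $\ln\lambda<\Psi$, that is,*
$$\lambda^c<\frac g{g-c}.\tag{10}$$

*ii) If the gains are common, but not necessarily convex, then*
$$\frac{\lambda-1}{\lambda+1}<\frac{4N}{g}\,\Psi.\tag{11}$$

*Proof.* i) Let $a_i=\ln\lambda$ for $i\in\mathcal R$, and $a_i=0$ otherwise. By Proposition 1 and (F1), Lemma A.3 applies with $\alpha=g\ln\lambda$ and $\gamma=c\ln\lambda$. It gives $\lambda^{-c}>1-c/g$, which is (10).

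ii) Let $a_i=\min\{\delta/\xi_i^v:v\in\mathcal R\setminus\{i\}\}$ for $i\in\mathcal R$, and $a_i=0$ otherwise. Let $v_0\in\mathcal R$ have the largest gain $k^{h(v_0)}$. Then $1/a_i=\xi_i^{v_0}/\delta$ for all $i\in\mathcal R\setminus\{v_0\}$, while $1/a_{v_0}=\xi_{v_0}^{v_1}/\delta$ for some $v_1\ne v_0$. Two applications of (7) give
$$\sum_{i\in\mathcal R}1/a_i<B\doteq2N/\theta .$$

Put $\alpha=\sum_ia_i$. Let $\gamma>0$ be the maximum of $a(C)$ over the cycles of the topology, and let $\beta=\alpha-\gamma$. Every cycle misses at least $g-c$ agents of $\mathcal R$, so the Cauchy–Schwarz inequality gives
$$\alpha\ge g^2/B,\qquad\beta\ge(g-c)^2/B .$$

By (6), Lemma A.3 applies and gives $\alpha-\beta<\ln(\alpha/\beta)$. The integral below increases with both $\alpha$ and $\beta$, so
$$1>\frac{\alpha-\beta}{\ln(\alpha/\beta)}=\int_0^1\alpha^t\beta^{1-t}\,dt\ \ge\ \frac{g^2-(g-c)^2}{2B\ln\frac g{g-c}}=\frac{2g-c}{2B\Psi}\ \ge\ \frac{g\theta}{4N\Psi}.$$
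This is (11). ∎

To show that these bounds are nearly attained, consider a *flower*. It consists of $q\ge2$ directed cycles, called *petals*, which share one agent, the *hub*, and are otherwise disjoint. A flower is strongly connected and is not Hamiltonian.

**Proposition 6.** *Let Assumption 1 hold, let $\lambda>1$, and suppose $\rho(A)\le\lambda$. In each of the following cases there is a feasible design with all $d_i=1$ and unit gains, regardless of the observing sets.*

*i) The topology is a flower whose petals all have length $c$, and*
$$\lambda^c<\frac{N-1}{N-c}.\tag{12}$$

*ii) The topology is a flower with two petals, of lengths $N-1$ and $2$, and*
$$\lambda^{-(N-1)}+\lambda^{-2}>1.\tag{13}$$

*Proof.* Let the petals have lengths $n_1,\dots,n_q$. The hub gives weight $p_j>0$ to its predecessor on petal $j$, with $\sum_jp_j=1$. All other edges have weight one. With unit gains, $M^h=\mathcal A_{-\mathcal V^h}$. By (F1), it suffices to show $\rho(\mathcal A_{-v})<1/\lambda$ for every $v$.

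If $v$ is the hub, $\mathcal A_{-v}$ is nilpotent. If $v$ is another agent of petal $j$, the expansion (A.1) gives the polynomial identity
$$\det(I-z\mathcal A_{-v})=1-\sum_{i\ne j}p_iz^{n_i}.$$
This polynomial has no zero in $|z|\le\lambda$ when $\sum_{i\ne j}p_i\lambda^{n_i}<1$.

In case i), take $p_j=1/q$. Since $N-1=q(c-1)$, the condition $\lambda^c<q/(q-1)$ is (12). In case ii), give the long petal a weight strictly between $1-\lambda^{-2}$ and $\lambda^{-(N-1)}$. This is possible by (13). ∎

For $g=N$, the necessary condition (10) and the sufficient condition (12) differ only in having $N$ or $N-1$ in the numerator. Case ii) gives the size of the gap between Hamiltonian and non-Hamiltonian networks.

**Theorem 7.** *Let $A=\lambda I_N$ with $\lambda>1$, and let agent $i$ measure only the $i$th state entry. On a Hamiltonian topology, a feasible design with common and convex gains exists for every $\lambda$.*

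*Let $\Lambda_N$ be the supremum of those $\lambda$ for which some strongly connected non-Hamiltonian topology on $N$ agents has a feasible design. As $N\to\infty$,*
$$\Lambda_N=1+(1+o(1))\frac{\ln N}{N}\qquad\text{for convex gains},$$
$$\Lambda_N=1+\Theta\Big(\frac{\ln N}{N}\Big)\qquad\text{for common gains and for arbitrary positive gains}.$$

*Proof.* Assumption 1 holds, and the observing sets are the singletons. The first claim is therefore Theorem 2 i).

On a non-Hamiltonian topology, Assumption 3 holds with $g=s=N$. Theorem 5 i) gives $\ln\lambda<\ln N/(N-1)$ for convex gains. Inequality (9) gives $(\lambda-1)/(\lambda+1)\le36\ln N/N$ for all positive gains.

For the lower bound, let $N\ge7$ and set
$$r=\frac{N-1}2,\qquad t=\ln r-\ln\ln r,\qquad\lambda=e^{t/(N-1)}.$$
Then $0<t\le\ln r$, and
$$\lambda^{-(N-1)}=\frac{\ln r}{r}\ge\frac tr>1-e^{-t/r}=1-\lambda^{-2}.$$
So (13) holds, and Proposition 6 gives a feasible design with common and convex gains. Finally, $\lambda=1+(1+o(1))\ln N/N$. ∎

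## 6 Comparisons

The conditions of Fattore et al. (2026) test a given Laplacian. Theorems 2, 3 and 5 bound what any Laplacian on the topology can achieve. They also limit two natural refinements. In the setting of Theorem 7, neither agent-dependent gains nor the larger observer order of the second strategy improves the order $\ln N/N$. That order is already attained by the first strategy with all gains equal to one.

For symmetric weights, common gains and $\mathcal R=\mathcal V$, a bound follows from the usual Rayleigh quotient argument (Pirani & Sundaram, 2014; Tegling et al., 2019). If $v$ has least degree, the smallest eigenvalue of $\mathcal L_{-v}$ is at most $d_v/(N-1)$, and the largest is at least $d_v$. Condition (2) then requires $(\lambda-1)/(\lambda+1)<1/(N-1)$. Nonsymmetric weights remove this barrier on Hamiltonian topologies. On all other topologies they exceed it by at most a logarithmic factor, and this factor is attained.

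Mean hitting times alone do not reveal the gap. They are of order $N$ on a directed ring, although every $P_{-v}$ is nilpotent there. Theorem 3 and Remark 2 show that such a discrepancy requires a Hamiltonian cycle. Without one, the rate $-\ln\max_v\rho(P_{-v})$ lies between $1/\mathcal T$ and $(1+4\ln\mathcal T)/\mathcal T$.

Our bounds do not restrict the architectures of Park & Martins (2017), Mitra & Sundaram (2018) or Zhao et al. (2026), whose error dynamics are not governed by (2). They do show when the mode-dependent weights of Mitra and Sundaram are needed. Suppose that each miniblock in (1) may use one of several Laplacians, and apply Theorem 2 to each group of miniblocks that share one. The least number of Laplacians that accommodates arbitrarily large eigenvalues is then the least number of cycles that together meet every observing set.

## 7 Numerical example

Take $N=101$ and $A=\lambda I$, and let agent $i$ measure the $i$th state entry. Agents $1,\dots,100$ form the ring $1\to2\to\dots\to100\to1$, and agent $101$ communicates in both directions with agent $1$.

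**Ring with a pendant agent.** Condition (13) holds up to $\lambda\approx1.0292$. For $\lambda=1.029$, agent $1$ can give weight $0.056$ to agent $100$ and weight $0.944$ to agent $101$. Indeed, $0.056\,\lambda^{100}\approx0.977$ and $0.944\,\lambda^2\approx0.9995$.

**Adding 9800 edges.** Let agents $1,\dots,100$ form a complete digraph. The network now has diameter two, but it is still not Hamiltonian. By (10), convex gains require $\lambda<101^{1/100}<1.048$. By (11), common gains require $\lambda<1.453$. Both bounds hold for every choice of weights.

**Adding one edge.** Return to the first network and add only the edge $101\to2$. This creates the Hamiltonian cycle $1\to101\to2\to\dots\to100\to1$. Unit weights on this cycle and unit gains are feasible for every $\lambda$.

## 8 Conclusions

For Jordan-form observers with one Laplacian on a strongly connected network, weight design accommodates arbitrary instability exactly when a cycle meets all observing sets. When every agent measures its own mode of $\lambda I_N$, the best non-Hamiltonian network admits only $\lambda=1+\Theta(\ln N/N)$, with leading constant one for convex gains. Deciding whether suitable weights exist is NP-hard already for second-order plants.

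We have not determined the leading constant for gains that are not convex. Signed weights, agent-dependent gains of mixed sign, and matrix-valued or time-varying gains are not covered by our results.

## Appendix

Let $Q\in\mathbb R^{N\times N}$ be nonnegative with zero diagonal. Write $\Delta_S\doteq\det(I-Q_{-S})$, with $\Delta_{\mathcal V}=1$. Braces are omitted in subscripts when no confusion can arise.

An *excursion* from $u$ is a closed walk at $u$, of length at least two, with no intermediate visit to $u$. Its *loop erasure* is the cycle $(u,j_1,\dots,j_m,u)$ defined as follows: $j_1$ is the node visited first after $u$, and $j_{k+1}$ is the node that follows the last visit to $j_k$, until $u$ is reached.

Parts i) and ii) of the next lemma are classical, and (A.2) is Lawler's formula. We include their short proofs.

**Lemma A.1.**

*i) For $u\notin S$,*
$$\Delta_{S\cup u}-\Delta_S=\sum_{C\ni u,\ C\cap S=\emptyset}Q(C)\,\Delta_{S\cup C},\tag{A.1}$$
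*where the sum runs over cycles.*

*ii) Suppose $\rho(Q_{-S})\le r<1$. Then $\Delta_S>0$. For $v\notin S$, the ratio $\Delta_{S\cup v}/\Delta_S$ is the total weight of the closed walks at $v$ that avoid $S$, including the walk of length zero. It lies in $[1,1/(1-r)]$.*

*iii) Suppose $u\ne w$, $\rho(Q_{-u})<1$ and $\rho(Q_{-w})<1$. The excursions from $u$ whose loop erasure avoids $w$ have total weight at most $\Delta_{u,w}/\Delta_u$.*

*Proof.* i) In the permutation expansion of $\Delta_S$, group the terms by the cycle containing $u$. Permutations that fix $u$ contribute $\Delta_{S\cup u}$. A cycle $C$ contributes $(-1)^{|C|-1}(-1)^{|C|}Q(C)\Delta_{S\cup C}$.

ii) The function $\det(I-tQ_{-S})$ equals one at $t=0$ and has no zero in $[0,1]$, so $\Delta_S>0$. By Cramer's rule,
$$\Delta_{S\cup v}/\Delta_S=\sum_{t\ge0}\big[(Q_{-S})^t\big]_{v,v}.$$
The bounds follow from (F1).

iii) Fix $C=(u,j_1,\dots,j_m,u)$. The excursions with loop erasure $C$ are obtained, each exactly once, by inserting at every $j_k$ a closed walk that avoids $S_k\doteq\{u,j_1,\dots,j_{k-1}\}$. By (F1) and ii), their total weight is
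$$Q(C)\prod_{k=1}^m\frac{\Delta_{S_k\cup j_k}}{\Delta_{S_k}}=Q(C)\frac{\Delta_C}{\Delta_u}.\tag{A.2}$$
If $w\notin C$, then $\Delta_C\le\Delta_{C\cup w}$ by ii). Summing over such cycles and using (A.1) with $S=\{w\}$, the required weight is at most
$$\frac1{\Delta_u}\sum_{C\ni u,\ w\notin C}Q(C)\Delta_{C\cup w}=\frac{\Delta_{u,w}-\Delta_w}{\Delta_u}.$$
Since $\Delta_w>0$, the claim follows. ∎

**Lemma A.2.** *Let $P$ be stochastic with zero diagonal. Let $\mathcal R$ be a set of at least two nodes that is contained in no cycle with $P(C)>0$, and fix $u\in\mathcal R$. For $v,w\in\mathcal R\setminus\{u\}$, let $\Omega_{v,w}$ be the set of tours from $u$ that consist of a closed walk at $u$ avoiding $v$, possibly of length zero, followed by one excursion whose loop erasure avoids $w$.*

*Every tour of positive probability belongs to some $\Omega_{v,w}$. Moreover, suppose that $b\in\mathbb R^N$ and $\varepsilon>0$ satisfy $\rho((e^bP)_{-z})\le e^{-\varepsilon}$ for $z\in\{u,v,w\}$. Then*
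$$\sum_{\omega\in\Omega_{v,w}}P(\omega)\,e^{b(\omega)}\le(1+1/\varepsilon)^2 .$$

*Proof.* Before its last excursion, a tour has not yet visited some $v\in\mathcal R\setminus\{u\}$, since otherwise it would have stopped. The loop erasure of the last excursion is a cycle of positive weight through $u$, so it avoids some $w\in\mathcal R\setminus\{u\}$. This proves the first claim.

Take $Q=e^bP$, so that $Q(\omega)=P(\omega)e^{b(\omega)}$. By Lemma A.1 ii) and iii),
$$\sum_{\omega\in\Omega_{v,w}}Q(\omega)\le\frac{\Delta_{u,v}}{\Delta_v}\cdot\frac{\Delta_{u,w}}{\Delta_u}\le\frac1{(1-e^{-\varepsilon})^2}\le\Big(1+\frac1\varepsilon\Big)^2 .\qquad∎$$

**Lemma A.3.** *Let $P$ be stochastic with zero diagonal, and let $a\ge0$ have sum $\alpha>0$. Suppose that $\rho((e^aP)_{-u})<1$ whenever $a_u>0$. Let $\gamma>0$ satisfy $a(C)\le\gamma$ for every cycle with $P(C)>0$. Then*
$$e^{-\gamma}>1-\gamma/\alpha .$$

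*Proof.* For $t\in[0,1]$, let $\Delta_S(t)$ be the determinants associated with $Q(t)=e^{ta}P$. Differentiating row by row gives
$$\Delta_S'(t)=\sum_{v\notin S}a_v\big(\Delta_S(t)-\Delta_{S\cup v}(t)\big).\tag{A.3}$$
If $S$ contains a node $u$ with $a_u>0$, then $\rho(Q(t)_{-S})<1$ by (F1). In this case Lemma A.1 ii) and (A.3) show that $\Delta_S(t)$ is positive and nonincreasing on $[0,1]$.

Put $f\doteq-\Delta_\emptyset'$. Since $P$ is stochastic, $\Delta_\emptyset(0)=0$, and so $\Delta_\emptyset(1)=-\int_0^1f$. By (A.3),
$$f(1)=\sum_ua_u\Delta_u(1)-\alpha\Delta_\emptyset(1)>\alpha\int_0^1f(t)\,dt.\tag{A.4}$$

On the other hand, (A.3) and (A.1) give
$$f(t)=\sum_Ca(C)\,e^{t\,a(C)}P(C)\,\Delta_C(t).$$
Only cycles with $P(C)>0$ and $0<a(C)\le\gamma$ contribute, and for them $\Delta_C$ is positive and nonincreasing. Hence $e^{-\gamma t}f(t)$ is nonnegative and nonincreasing. It follows that
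$$\int_0^1f(t)\,dt\ \ge\ f(1)\int_0^1e^{-\gamma(1-t)}dt=f(1)\,\frac{1-e^{-\gamma}}{\gamma}\ \ge\ 0.\tag{A.5}$$
Inequalities (A.4) and (A.5) give $f(1)>0$ and $1>\alpha(1-e^{-\gamma})/\gamma$, which is the claim. ∎
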